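# Exact Polynomial-Time Simulation of Well-Conditioned Rare Events in Smooth Models with Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total cost of estimating $p_A=\mathbb P(\max_{i\le q}F_i(\sigma X)\ge\gamma)$ with certified reduced models, where $X$ is standard Gaussian in $\mathbb R^d$. The cost includes the search for the failure region. We assume that $p_A\ge e^{-I/\sigma^2}$ and that the $F_i$ are smooth, with known derivative bounds in a Hilbert norm for which $X$ has bounded second moment. Our algorithm draws exact samples from the zero-variance density and returns an unbiased estimator with relative standard deviation at most $\varepsilon$. For every $\delta>0$ it uses on average $O\big(qd(\sigma^{-\delta}+\kappa\varepsilon^{-2}\log(2/\sigma))\big)$ model evaluations, with polynomial overhead in a real-number model of computation. The condition number $\kappa$ is at most $2$ outside a set of thresholds of prescribed small measure, and at most $4q$ when the gradients are bounded below near the threshold. The event need not be convex, and its most likely points need not be unique, isolated or nondegenerate. When only a curvature bound is known, we determine the optimal exponent of $\log(1/p_A)$, apart from borderline cases. The main theorem applies to a small-noise pollution model with fractional Brownian wind. Its constants are very large, and it is a complexity result.

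**Keywords.** Rare event simulation, rejection sampling, certified reduced model, small noise, computational complexity, partial differential equation.

## 1. Introduction

Plain Monte Carlo needs about $1/p_A$ model evaluations to see an event of probability $p_A$. Importance sampling (IS) can do far better, provided that its proposal covers every region contributing to $p_A$. Finding these regions is a nonconvex problem, and its dimension is large when the input is a random field.

The cross-entropy (CE) method performs this search adaptively. Héas [11] accelerates it by selecting a reduced model at each stage and lowering the current threshold according to a certified error bound. The criterion put forward in [11] is the global cost of reaching the optimal proposal. The guarantees obtained there hold as the sample sizes tend to infinity, so they leave this cost unbounded. The experiments, on a pollutant carried by a turbulent wind, also deteriorate as the number of random inputs grows.

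This leaves the following question. *Can the whole computation, search included, be done at a cost polynomial in $\log(1/p_A)$ and in the number of inputs, without prior knowledge of the shape of the event?*

We answer positively for smooth models with small Gaussian noise and a well-conditioned threshold (Theorem 5.1). In the usual regime $\log(1/p_A)\asymp\sigma^{-2}$, the cost grows more slowly than every power of $\log(1/p_A)$. The algorithm samples the zero-variance density exactly. Apart from ambiguous samples, it only needs reduced models of accuracy of order $\sigma^2/d$. Most thresholds are well conditioned, as are those near which the gradients are bounded below (Proposition 5.4).

Smoothness cannot be reduced to a curvature bound. Under such a bound alone, the worst-case number of evaluations for probabilities down to $e^{-L}$ is $L^{n/2}$, up to logarithms and a factor $d$. Here $n$ counts the curvature eigenvalues above an explicit critical value; we require $1\le n<d$ and that no eigenvalue be exactly critical (Theorems 5.2 and 5.3).

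Section 2 introduces the ingredients and Section 3 discusses earlier work. Section 4 presents the algorithms, which are analysed in Section 5. Section 6 treats pollution alerts. Auxiliary proofs are in the appendices.

## 2. Ingredients for Exact Rare Event Simulation

Let $\mu$ denote the standard Gaussian law on $\mathbb R^d$ and its density. The high-fidelity model is a measurable map $f:\mathbb R^d\to\mathbb R^q$. We set
$$\phi=\max_{i\le q}f_i,\qquad A=\{\phi\ge\gamma\},\qquad p_A=\mu(A)>0,\qquad \nu_A^\star=\mathbf 1_A\,\mu/p_A .$$
A sup-norm score is obtained by listing each output with both signs. For positive weights $c$ we write $|h|_c^2=\sum_kc_kh_k^2$.

We count the following as unit operations: real arithmetic and comparisons, $\exp$, $\log$, the Gaussian distribution function and its inverse, real roots of polynomials of bounded degree, and drawing a uniform variable.

### 2.1. First Ingredient: Rejection

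A *trial of mass $Z$* is a random experiment that either fails or outputs a point, the output having sub-probability density $\mathbf 1_A\mu/Z$ for a known $Z$.

Repeat independent trials until $m\ge3$ have succeeded. The outputs are independent with law $\nu_A^\star$, and the number $T$ of trials has mean $mZ/p_A$. Following Huber [13], let $\Gamma$ be a sum of $T$ independent standard exponential variables and put $\hat p=Z(m-1)/\Gamma$. By Poisson thinning, $\Gamma$ has the gamma law with shape $m$ and rate $p_A/Z$. Hence
$$\mathbb E\hat p=p_A,\qquad \mathbb E(\hat p-p_A)^2/p_A^2=1/(m-2).\tag{2.1}$$
We say that an algorithm *solves the problem with $m$ samples* if it returns $m$ independent draws from $\nu_A^\star$ and an estimator satisfying (2.1).

### 2.2. Second Ingredient: Certified Reduced Models

As in [11], we have a hierarchy of reduced models with computable error bounds, whose last element is $f$. An *$\alpha$-call* at $x$ selects the first model whose bound at $x$ is at most $\alpha$. It returns a deterministic measurable value $\tilde f(x)$ with
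$$\max_i|\tilde f_i(x)-f_i(x)|\le\alpha.$$
An *exact call* returns $f(x)$.

To decide whether $x\in A$, we make an $\alpha$-call. We follow it by an exact call only if $|\max_i\tilde f_i(x)-\gamma|\le\alpha$, which implies $|\phi(x)-\gamma|\le2\alpha$.

### 2.3. Third Ingredient: a Relaxed Event

For $\lambda>0$, define the *condition number*
$$\kappa=\kappa(\lambda)=\frac{\mathbb E\,e^{-\lambda(\gamma-\phi(X))_+}}{p_A}=\int_0^\infty\lambda e^{-\lambda u}\,\frac{\mu(\phi\ge\gamma-u)}{p_A}\,du\ \ge1 .\tag{2.2}$$
It is the factor by which $p_A$ grows when the threshold is lowered by an exponential amount of mean $1/\lambda$. A ratio of the same kind measures the price of the relaxed sets in [11]. Markov's inequality gives
$$\mu(\phi\ge\gamma-2\alpha)\le e^{2\lambda\alpha}\kappa p_A.\tag{2.3}$$
Our algorithms do not need to know $\kappa$. It affects only their running time.

## 3. Existing Recipes

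### 3.1. Adaptive Schemes with Surrogates

Surrogates have been used to precondition the CE method [18], inside its iterations [11], and in multilevel splitting [3]. Reserving the accurate model for ambiguous samples is also established practice [5, 8]. These works do not give a finite-sample bound, polynomial in $\log(1/p_A)$, on the cost of finding a general event.

### 3.2. Proposals Built on Most Likely Points

Mixtures centred at all dominating points are asymptotically efficient [19], but missing one can cause an undetected underestimate [1]. Tong and Stadler [20] combine optimization with CE in a subspace, assuming a unique minimizer. Recent analyses use the local geometry at a unique most likely point [21], or give sharp small-noise asymptotics for improved proposals [17]. We know of no earlier result that includes the global search and gives a dimension-independent exponent for general smooth scores.

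### 3.3. Nonconvex Sampling

Sampling a general non-log-concave density needs exponentially many queries in the dimension [10]. Higher smoothness improves the rates, with exponents that depend on the ambient dimension [12]. Koehler, Lee and Risteski [16] treat approximately low-rank Ising models by a Gaussian auxiliary variable and a grid in the few bad directions. Our anchors below follow this idea.

We also borrow inexact first-order models from [7], the treatment of unions from [15], and the passage from smooth to semi-algebraic sets from Yomdin's method [22]. The additional step is to compute the mass attached to an anchor, within a factor independent of $\sigma$ and $d$, from a smooth function of boundedly many variables. This removes the grid.

## 4. Recipe for Certified Envelopes

### 4.1. Local Envelopes

Suppose for now that the $f_i$ are differentiable and that, for weights $c_1\ge\dots\ge c_d>0$,
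$$|f_i(x+h)-f_i(x)-\nabla f_i(x)\cdot h|\le\tfrac12|h|_c^2\qquad(x,h\in\mathbb R^d).\tag{4.1}$$
Fix $\lambda>0$ and $\eta\in(0,\frac12]$, and set
$$a_k=(1+\eta)\lambda c_k,\qquad n=\#\{k:a_k>1-\eta\},\qquad \alpha=\frac{\eta}{\lambda(d+1)}.\tag{4.2}$$
Note that $e^{2\lambda\alpha}<2$. Put $s_k=1+a_k$ for $k\le n$ and $s_k=1-a_k$ for $k>n$. Then
$$s_k\ge\eta,\qquad a_k\le(\eta^{-1}-1)s_k.\tag{4.3}$$

For an *anchor* $z\in\mathbb R^n$, define
$$K_z(x)=\exp\Big(-\sum_{k\le n}a_k(x_k-z_k)^2\Big),\qquad U_z(x)=\tfrac12|x|^2-\log K_z(x),$$
$$P_i(z)=\int K_z\,e^{-\lambda(\gamma-f_i)_+}\,d\mu .$$
The anchor restores convexity in the first $n$ directions, and $\mu$ provides it in the others. Algorithm 1 computes a lower model of
$$J(x)=U_z(x)+\psi\big(\lambda(\gamma-f_i(x))\big),$$
where either $\psi(u)=u_+$, or $\psi(u)=\tau u$ with $\tau\in[0,1]$.

**Algorithm 1 (local model).** The inputs are $i,z,\psi$. Start from $x_0=0$.

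1. With $2d+1$ $\alpha$-calls, form $\ell(x)=\tilde f_i(x_0)+g\cdot(x-x_0)$, where
$$g_k=\frac{\tilde f_i(x_0+t_ke_k)-\tilde f_i(x_0-t_ke_k)}{2t_k},\qquad t_k=\sqrt{2\alpha/c_k}.$$
2. Set $\underline J(x)=U_z(x)+\psi(\lambda(\gamma-\ell(x)))-1-\frac12|x-x_0|_a^2$. Compute its minimizer $\underline x$ and the gap $D=\underline J(x_0)-\underline J(\underline x)$.
3. If $D\le8/\eta$, return $\underline J$. Otherwise replace $x_0$ by $x_0+\frac\eta2(\underline x-x_0)$ and go to step 1.

For $\psi(u)=u_+$, define the *envelope* $E_{i,z}=(2\pi)^{-d/2}e^{-\underline J}$ and its mass $\bar P_i(z)$. The function $\underline J$ is a quadratic with Hessian $\operatorname{diag}(s)$, plus $\psi$ of an affine function. Minimization, integration and sampling therefore take $O(d)$ operations.

### 4.2. The Trial

Let $K_*=\exp(-\sum_{k\le n}a_k)$. The trial uses the following data:

- a set $G\subset\mathbb R^d$;
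- a multiple $E_0$ of a Gaussian density, of mass $Z_0$, with $E_0\ge\mu$ outside $G$;
- a measure $\vartheta$ on anchors such that $K(x):=\int K_z(x)\,\vartheta(dz)\ge K_*$ on $G$;
- weights $\omega_i\ge\bar P_i$, $\vartheta$-almost everywhere.

We set
$$Z=Z_0+\frac2{K_*}\sum_i\int\omega_i\,d\vartheta.\tag{4.4}$$
Let $i(x)$ be the smallest index maximizing $\tilde f_i(x)$.

**Algorithm 2 (one trial).** Go to step 1 with probability $Z_0/Z$, and to step 2 otherwise.

1. Draw $x$ from $E_0/Z_0$. Fail if $x\in G$. Otherwise go to step 3 with probability $\mu(x)/E_0(x)$, and fail with the remaining probability.
2. Draw $(i,z)$ proportionally to $\omega_i(z)\vartheta(dz)$, then $x$ from $E_{i,z}/\bar P_i(z)$. Fail if $x\notin G$ or $i\ne i(x)$. Otherwise go to step 3 with probability
$$\min\Big\{1,\ \frac{\bar P_i(z)}{\omega_i(z)}\cdot\frac{\mu(x)K_z(x)}{2E_{i,z}(x)}\cdot\frac{K_*}{K(x)}\Big\},\tag{4.5}$$
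and fail with the remaining probability.
3. Decide whether $x\in A$ as in Section 2.2. Output $x$ if so, and fail otherwise.

## 5. Non-Asymptotic Analysis

### 5.1. Assumptions

We use one of two assumptions. The weights and constants in them are known to the algorithm.

**Assumption A (smooth model, small noise).** We have $f(x)=F(\sigma x)$ with $0<\sigma\le1$, and $p_A\ge e^{-I/\sigma^2}$. Put $\rho=2\sqrt{I+1}$. There are weights $\bar c_1\ge\dots\ge\bar c_d>0$ with $\sum\bar c_k\le1$ such that, on $\{|w|_{\bar c}<3\rho\}$, every $F_i$ is $C^\infty$ and
$$|D^j(F_i-\gamma)(w)[h_1,\dots,h_j]|\le M_j\,|h_1|_{\bar c}\cdots|h_j|_{\bar c}\qquad(j\ge0).$$

For example, consider a functional on a Hilbert space whose derivatives are bounded on bounded sets. Applied to the Karhunen–Loève truncations of a Gaussian element, it satisfies these bounds uniformly in $d$. The $\bar c_k$ are then the normalized covariance eigenvalues.

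**Assumption B (bounded curvature).** Inequality (4.1) holds. For some $L\ge2$, we have $p_A\ge e^{-L}$ and $\lambda(\gamma-f_i(0))\le L^2$ for all $i$.

### 5.2. Results

**Theorem 5.1.** *Suppose that Assumption A holds. Fix $\Lambda,\delta>0$, and set $\lambda=\Lambda/\sigma^2$ and $\alpha=\sigma^2/(2\Lambda(d+1))$. There is an algorithm that solves the problem with $m$ samples and uses, in expectation, at most*

- *$C\,qd\,\big(\sigma^{-\delta}+\kappa m\log(2/\sigma)\big)$ $\alpha$-calls;*
- *$m\,\mu(|\phi-\gamma|\le2\alpha)/p_A\le2\kappa m$ exact calls;*
- *$C\,qd(q+d)\,\kappa m\,\sigma^{-\delta}$ other operations.*

*The constant $C$ depends only on $I,\Lambda,\delta$ and finitely many of the $M_j$.*

**Theorem 5.2.** *Suppose that Assumption B holds, and define $n$ and $\alpha$ by (4.2). There is an algorithm that solves the problem with $m$ samples and uses, in expectation, at most $Cq(dL^{n/2}\log L+\kappa m)$ $\alpha$-calls and $2\kappa m$ exact calls. The constant $C$ depends only on $\eta$ and an upper bound for $\lambda\sum c_k$.*

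**Theorem 5.3.** *Let $\eta\in(0,\frac12]$ and $1\le n<d$, and suppose $\lambda c_n\ge1+\eta$. Let $L\ge2$ satisfy $\eta^2L\ge2^{16}n\log L$. There is a finite family of scores with $q=1$, satisfying Assumption B and $\kappa\le9/\eta$, with the following property. Any randomized algorithm that estimates $p_A$ within a factor $2$ with probability at least $3/4$ on every member makes, on some member, an expected number of calls of at least*
$$\frac12\Big(\frac{\eta^2L}{2^{16}\,n\log L}\Big)^{n/2}.$$
*This holds even if calls return exact values and gradients.*

Suppose that no $\lambda c_k$ equals $1$, and that $n_*=\#\{k:\lambda c_k>1\}$ satisfies $1\le n_*<d$. For small $\eta$, both theorems apply with $n=n_*$. The optimal exponent of $L$ on the class with $\kappa\le9/\eta$ is therefore $n_*/2$.

**Proposition 5.4.**

*(i) For any score and any $L,\lambda>0$, the set of thresholds $\gamma$ with $p_A\ge e^{-L}$ and $\kappa(\lambda)>2$ has Lebesgue measure at most $2L/\lambda$. In the scaling of Theorem 5.1 this bound is $2I/\Lambda$.*

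*(ii) Suppose that Assumption A holds. Suppose also that, for some $g>0$, we have $|\nabla F_i(w)|\ge g$ whenever $|w|_{\bar c}<3\rho$ and $|F_i(w)-\gamma|<g$. Then $\kappa(\Lambda/\sigma^2)\le4q$ for all $\Lambda\ge\Lambda_0(I,g,M_1,M_2)$.*

Theorem 5.3 is proved in Appendix B and Proposition 5.4 in Appendix C.

### 5.3. Proofs of the Upper Bounds

#### 5.3.1. The Two Algorithms

**Proposition 5.5.** *Under (4.1), Algorithm 1 stops after at most $2+5\eta^{-1}\log(1+J(0)-\inf J)$ iterations. Its output satisfies $\underline J\le J$ and $\inf J\le\min\underline J+2+8/\eta$. For $\psi(u)=u_+$,*
$$P_i(z)\le\bar P_i(z)\le\exp\Big(2+\frac{32}{\eta^2}+\frac2\eta\sum_ka_k\Big)P_i(z).\tag{5.1}$$

*Proof.* By (4.1),
$$|g_k-\partial_kf_i(x_0)|\le\alpha/t_k+c_kt_k/2=\sqrt{2\alpha c_k}.$$
We have $\sqrt{2\alpha c_k}\,|h_k|\le\alpha/\eta+\eta c_kh_k^2/2$ and $\lambda\alpha(1+d/\eta)\le1$. It follows that $\lambda|f_i(x)-\ell(x)|\le1+\frac12|x-x_0|_a^2$. Since $\psi$ is 1-Lipschitz,
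$$\underline J(x)\le J(x)\le\underline J(x)+2+|x-x_0|_a^2.\tag{5.2}$$
In particular $\inf J\le J(x_0)\le\min\underline J+D+2$, and $J(x_0)-\inf J\le D+2$.

Let $\beta=\eta/2$ and $h=\underline x-x_0$. Strong convexity of $\underline J$ and (5.2) give
$$J(x_0+\beta h)\le\underline J(x_0)-\beta D-\tfrac12\beta(1-\beta)|h|_s^2+2+\beta^2|h|_a^2\le J(x_0)-\beta D+2,$$
where the last step uses (4.3). If $D>8/\eta$, the decrease is at least $\eta D/4>2$, and $D+2\le9D/8$. So at each non-final iteration, $J(x_0)-\inf J$ exceeds $2$ and is multiplied by at most $1-2\eta/9$. This bounds the number of iterations.

The first inequality of (5.1) follows from $\underline J\le J$. For the second, let $Y$ have density $E_{i,z}/\bar P_i(z)$ and put $\xi=\operatorname{diag}(s)^{1/2}(Y-\underline x)$. The density of $\xi$ is proportional to $\exp(-\frac12|\xi|^2-\theta(e\cdot\xi))$, where $e$ is a unit vector and $\theta$ is convex, Lipschitz and minimal at $0$.

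The component of $\xi$ orthogonal to $e$ is standard Gaussian and independent of $\xi_e=e\cdot\xi$. Integration by parts gives $\mathbb E[\xi_e^2+\xi_e\theta'(\xi_e)]=1$, so $\mathbb E\xi_e^2\le1$. Hence $\mathbb E\xi\xi^\top\preceq\mathrm{Id}$, and
$$\mathbb E|Y-\underline x|_a^2\le\sum_k a_k/s_k\le\eta^{-1}\sum_k a_k.$$
At termination we also have $|\underline x-x_0|_a^2\le\eta^{-1}|\underline x-x_0|_s^2\le2D/\eta\le16/\eta^2$. By (5.2) and Jensen's inequality,
$$P_i(z)/\bar P_i(z)\ge\exp(-2-\mathbb E|Y-x_0|_a^2),$$
which yields (5.1). ∎

**Proposition 5.6.** *Suppose that the envelopes are built from a model that satisfies (4.1) and equals $f$ on $G$. Then Algorithm 2 is a trial of mass $Z$. The expected number of exact calls up to the $m$-th success is at most $m\,\mu(|\phi-\gamma|\le2\alpha)/p_A\le2\kappa m$.*

*Proof.* Points reaching step 3 from step 1 have density $\mathbf 1_{G^c}\mu/Z$. Without the minimum in (4.5), points reaching it from step 2 would have density
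$$\frac{\mathbf 1_G(x)}{Z}\int\frac{\mu(x)K_z(x)}{K(x)}\,\vartheta(dz)=\frac{\mathbf 1_G(x)\mu(x)}Z .$$
The minimum can only decrease this density.

If $x\in A\cap G$ and $i=i(x)$, then $f_i(x)\ge\gamma-2\alpha$. Therefore
$$E_{i,z}(x)\ge e^{-2\lambda\alpha}\mu(x)K_z(x)\ge\mu(x)K_z(x)/2,$$
and all three factors in (4.5) are at most $1$. So the density at step 3 is at most $\mu/Z$ everywhere, with equality on $A$. The count of exact calls follows from Wald's identity and (2.3). ∎

#### 5.3.2. Bounded Curvature: Proof of Theorem 5.2

Write $y=(x_1,\dots,x_n)$ and $R=1+\sqrt{4L+2n}$. Take
$$G=\{|y|\le R-1\},\qquad E_0=\mu\,e^{(|y|^2-(R-1)^2)/4}.$$
Then $Z_0=2^{n/2}e^{-L-n/2}\le p_A$.

Let $\vartheta$ be the counting measure on $\mathbb Z^n\cap[-R,R]^n$. The nearest anchor gives $K\ge K_*$ on $G$. Everywhere, $K\le\prod_{k\le n}(1+\sqrt{\pi/a_k})\le4^n$.

Compute and store all the envelopes, and set $\omega_i=\bar P_i$. Since $n\le2\sum a_k\le C$, there are at most $CL^{n/2}$ anchors. For each of them $J(0)-\inf J\le CL^2$. The construction therefore costs at most $CqdL^{n/2}\log L$ $\alpha$-calls.

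By (5.1), $\int\omega_i\,d\vartheta\le C4^n\kappa p_A$, so $Z\le Cq\kappa p_A$. Each trial makes at most one $\alpha$-call, and Proposition 5.6 concludes the proof. ∎

#### 5.3.3. Smooth Models: Proof of Theorem 5.1

Below, $C$ and the constants implicit in $\asymp$ have only the dependence allowed in the theorem.

**Step 1: localization.** Take
$$G=\{|\sigma x|_{\bar c}\le\rho\},\qquad E_0=\mu\,e^{(|x|_{\bar c}^2-\rho^2/\sigma^2)/4}.$$
Since $\prod(1-\bar c_k/2)\ge\frac12$,
$$\mu(G^c)\le Z_0\le\sqrt2\,e^{-(I+1)/\sigma^2}<p_A.\tag{5.3}$$

Let $\chi(w)=\chi_0(|w|_{\bar c}^2/\rho^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put
$$\hat F_i=\gamma+\chi\,(F_i-\gamma),\qquad \hat f(x)=\hat F(\sigma x).$$
Then $\hat f=f$ on $G$, and an $\alpha$-call for $f$ provides one for $\hat f$. The derivative bounds of Assumption A hold for $\hat F$ on all of $\mathbb R^d$, with new constants $\hat M_j>0$.

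We apply Section 4.1 to $\hat f$, with $c_k=\sigma^2\hat M_2\bar c_k$ and $\eta=\frac12$. Thus $a_k=\frac32\Lambda\hat M_2\bar c_k$, so that $\sum a_k\le C$ and $n\le C$.

If $n=0$ there is a single anchor. We then take $\omega_i=\bar P_i$, which is at most $C\kappa p_A$ by (5.1) and (5.3), and go directly to Step 6.

Otherwise $\bar c_n\ge1/C$. Let $\vartheta$ be Lebesgue measure on
$$Q=[-R,R]^n,\qquad R=1+\frac{\rho}{\sigma\sqrt{\bar c_n}}\le \frac C\sigma.$$
For $x\in G$, the cube of half-side $1$ centred at $(x_1,\dots,x_n)$ lies in $Q$, so $K(x)\ge K_*$. By Fubini's theorem and (5.3),
$$\int_QP_i\le C\,\mathbb Ee^{-\lambda(\gamma-\hat f_i(X))_+}\le C\kappa p_A.\tag{5.4}$$
For $z\in Q$ we have $J(0)-\inf J\le C/\sigma^2$. Each run of Algorithm 1 thus costs at most $Cd\log(2/\sigma)$ calls.

It remains to build weights $\omega_i\ge\bar P_i$ with $\int_Q\omega_i\le C\int_QP_i$, without visiting a grid of $R^n$ anchors. We fix $i$ and drop it from the notation.

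**Step 2: the mass of an anchor.** For $\tau\in[0,1]$, set
$$J_\tau=U_z+\tau\lambda(\gamma-\hat f),\qquad W(z,\tau)=\min_xJ_\tau(x).$$
Let $x^*$ minimize $J=\max(J_0,J_1)$, and put
$$V(z)=J(x^*),\qquad \Delta(z)=V(z)-\max\{W(z,0),W(z,1)\}.$$
We claim that
$$V(z)=\max_{\tau\in[0,1]}W(z,\tau),\qquad P(z)\asymp\frac{e^{-V(z)}}{\sqrt{1+\Delta(z)}}.\tag{5.5}$$

Clearly $W(z,\tau)\le V(z)$. By (4.1),
$$\tfrac12|h|_s^2\le J_\tau(x+h)-J_\tau(x)-\nabla J_\tau(x)\cdot h\le\tfrac12|h|_{s+2a}^2.\tag{5.6}$$
Define
$$H(h)=\max_{\tau\in\{0,1\}}\big[J_\tau(x^*)+\nabla J_\tau(x^*)\cdot h\big]-V.$$
Then $J(x^*+h)-V-H(h)$ lies between the two quadratic forms in (5.6).

The products $\prod s_k$ and $\prod(s_k+2a_k)$, and all their factors, lie in $[1/C,C]$, because $s_k\ge\frac12$ and $\sum a_k\le C$. Integrating in $h$ gives
$$C^{-1}\,\mathbb Ee^{-H(\xi')}\le e^VP\le C\,\mathbb Ee^{-H(\xi)},$$
where $\xi$ and $\xi'$ are centred Gaussian vectors with covariance eigenvalues in $[1/C,C]$. There are two cases.

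*Case $J_0(x^*)\ne J_1(x^*)$.* The larger function coincides with $J$ near $x^*$, so its gradient vanishes there and its minimum is $V$. Hence $\Delta=0$. The function $H$ is nonnegative and vanishes on a half-space containing $0$. Both expectations lie in $[\frac12,1]$, and (5.5) holds.

*Case $J_0(x^*)=J_1(x^*)$.* Optimality gives $\tau\in[0,1]$ with $\nabla J_\tau(x^*)=0$, and then $W(z,\tau)=V$. We may write $\nabla J_0(x^*)=g_0e$ and $\nabla J_1(x^*)=-g_1e$, with $|e|=1$ and $g_0,g_1\ge0$. Thus
$$H(h)=g_0(e\cdot h)_++g_1(e\cdot h)_-.$$
Both expectations are comparable to $(1+g_0)^{-1}+(1+g_1)^{-1}$. By (5.6), $V-W(z,0)\asymp g_0^2$ and $V-W(z,1)\asymp g_1^2$. So $\Delta\asymp\min(g_0,g_1)^2$, and (5.5) holds again.

**Step 3: a piecewise polynomial model of $W$.** In the variables $w=\sigma x$ and $\zeta=\sigma z$, the function $\sigma^2J_\tau$ equals
$$\Psi(w;\zeta,\tau)=\tfrac12|w|^2+\sum_{k\le n}a_k(w_k-\zeta_k)^2+\tau\Lambda(\gamma-\hat F(w)).$$
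Its Hessian in $w$ is at least $\frac12\mathrm{Id}$. Since $|h|_{\bar c}\le|h|$, the derivatives of $\nabla_w\Psi$ of each positive order are bounded in operator norm, independently of $d$ and $\sigma$.

Differentiating $\nabla_w\Psi=0$ repeatedly gives such bounds for the derivatives of the minimizer $w(\zeta,\tau)$. The gradient of $\sigma^2W(\zeta/\sigma,\tau)$ has components $2a_k(\zeta_k-w_k)$ and $\Lambda(\gamma-\hat F(w))$. Hence this function has bounded derivatives of each order $r\ge2$.

Fix $r\ge2$, to be chosen in Step 6, and put $N=\lceil\sigma^{-2/r}\rceil$. Cut each axis of $Q\times[0,1]$ into $N$ equal parts. On each box, interpolate $W$ on an equispaced tensor grid by a polynomial of degree $r-1$ in each variable. By Proposition 5.5, Algorithm 1 with $\psi(u)=\tau u$ supplies the nodal values within $18$.

In the variables $(\zeta,\tau)$ the boxes have diameter at most $C/N$. Taylor's formula and the boundedness of the Lebesgue constant show that the interpolant satisfies
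$$|\tilde W-W|\le C(\sigma^{-2}N^{-r}+1)\le C.$$
Define $\tilde V(z)=\sup_\tau\tilde W(z,\tau)$ and $\tilde\Delta=\tilde V-\max\{\tilde W(\cdot,0),\tilde W(\cdot,1)\}\ge0$. By (5.1) and (5.5),
$$\bar P\asymp P\asymp\tilde P:=e^{-\tilde V}(1+\tilde\Delta)^{-1/2}\quad\text{on }Q.\tag{5.7}$$

**Step 4: level sets.** On $Q$ we have $|\tilde V|+\tilde\Delta\le C/\sigma^2$. Choose $v$ with $v\le\inf_Q\tilde V\le v+1$.

The minimizer of $J_\tau$ has norm at most $C/\sigma$. So $W(\cdot,\tau)$, and therefore $V$, is $C/\sigma$-Lipschitz on $Q$. It follows that $V\le v+C$ on some subcube of side $\sigma$, and hence
$$\int_QP\ge\sigma^{n+1}e^{-v}/C.\tag{5.8}$$

Choose an integer $N_1\le C\log(2/\sigma)$ such that $e^{-N_1}\operatorname{vol}Q\le\sigma^{n+1}$ and $1+\tilde\Delta\le e^{2N_1}$ on $Q$. For $0\le j,l\le N_1$, put
$$S_{jl}=\{z\in Q:\tilde V\le v+j+1,\ 1+\tilde\Delta\le e^{2l+2}\},\qquad u=\sum_{j,l}e^{-v-j-l}\mathbf 1_{S_{jl}}.$$
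Then
$$u\le C\tilde P,\qquad\tilde P\le u+e^{-v-N_1}.\tag{5.9}$$
The first bound follows by summing two geometric series. The second is immediate if $\tilde V>v+N_1$. Otherwise it follows from the term with $j=\lfloor\tilde V-v\rfloor$ and $l=\lfloor\frac12\log(1+\tilde\Delta)\rfloor$.

**Step 5: sampling the level sets.** Restrict to one of the $N^n$ boxes of $Q$. Each inequality defining $S_{jl}$ asks that a condition of bounded size hold for all $\tau$ in each of $N$ intervals. By quantifier elimination, $S_{jl}$ is there a Boolean combination of at most $CN$ polynomial inequalities of bounded degree.

The decomposition recalled in Appendix A splits $S_{jl}$ into at most $CN^{n+e(n)}$ disjoint sets $S$ of bounded complexity. The exponent $e(n)$ does not depend on $r$. The same decomposition decides whether a sublevel set of $\tilde V$ is empty, so $v$ is found in at most $C\log(2/\sigma)$ bisection steps.

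Apply Lemma A.1 to each piece $S$, with tolerance $\sigma^{n+1}N^{-n-e(n)}$, to obtain a function $\omega_S$. Set
$$\omega=C_*\Big(e^{-v-N_1}+\sum_{j,l}e^{-v-j-l}\sum_{S\text{ piece of }S_{jl}}\omega_S\Big),$$
where $C_*$ is the constant in $\bar P\le C_*\tilde P$. By (5.7)–(5.9), $\omega\ge\bar P$ almost everywhere, and
$$\int_Q\omega\le C\int_Qu+C\sigma^{n+1}e^{-v}\le C\int_QP.$$
Once $\tilde W$ is known, constructing, integrating, evaluating or sampling $\omega$ takes at most $CN^{n+1+e(n)}\log^{n+2}(2/\sigma)$ operations.

**Step 6: total cost.** Choose $r$ so large that $2(n+1+e(n))/r\le\delta/2$. Each index $i$ needs at most $(rN)^{n+1}$ runs of Algorithm 1. The whole construction therefore uses at most $Cqd\sigma^{-\delta}$ $\alpha$-calls and $Cqd(q+d)\sigma^{-\delta}$ operations.

By (4.4) and (5.4), $Z\le Cq\kappa p_A$. The expected number of trials is thus at most $Cq\kappa m$. Each trial runs Algorithm 1 at most once, so it uses at most $Cd\log(2/\sigma)$ $\alpha$-calls and $Cd(q+d)\sigma^{-\delta}$ operations. Proposition 5.6 and Section 2.1 complete the proof. ∎

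## 6. Application: Pollution Alerts

### 6.1. The Model

We take the model of [11] and give its input the amplitude $\sigma$. On $\Omega=(0,1)\times(0,\frac12)$, the concentration solves
$$-\kappa_1\Delta u+b\cdot\nabla u+a_0u=s,\qquad\partial_{\mathbf n}u=0\text{ on }\partial\Omega,$$
with constants $\kappa_1,a_0>0$. Write $w=\sigma X$. The source $s$ is a Gaussian profile of fixed width, whose centre is displaced by $(w_1,w_2)$. The wind is
$$b=(\cos(\theta_0+w_3),\sin(\theta_0+w_3))+\sum_{k=4}^dw_kb_k,\qquad\sum_k\|b_k\|_{H^t(\Omega)}^2\le B,$$
for some $t\in(0,1)$ and $B<\infty$.

Truncated expansions of a fractional Brownian wind satisfy this bound uniformly in $d$, for every $t$ below the Hurst exponent. Indeed, the sum is at most the expected squared $H^t$ norm of the full field.

The score is $\phi=\|u_h\|_\infty$, where $u_h$ is the piecewise linear Galerkin solution on a quasi-uniform mesh of size $h$. The $f_i$ are its nodal values with both signs. We set them to zero on the null set where the discrete system is singular.

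Consider the quadratic form
$$w_1^2+w_2^2+w_3^2+\Big\|\sum_{k\ge4} w_kb_k\Big\|_{H^t}^2+|w|^2/d.$$
It is positive definite, with trace at most $B+4$. We take the input to be given in orthonormal coordinates that diagonalize it, which leaves $\mu$ unchanged. The weights $\bar c_k$ are its eigenvalues divided by $B+4$.

### 6.2. Result

**Corollary 6.1.** *Fix $I,\Lambda,\delta>0$. There are constants $h_0>0$ and $C$, independent of $d$, $h$ and $\sigma$, such that Theorem 5.1 applies with constant $C$ whenever $h\le h_0$, $0<\sigma\le1$, $\gamma>0$ and $p_A\ge e^{-I/\sigma^2}$. Moreover:*

*(i) For each $d,h,\sigma$, we have $\kappa\le2$ for all these thresholds outside a set of measure at most $2I/\Lambda$.*

*(ii) Suppose that the source is also multiplied by an uncertain emission rate $e^{\sigma X_0}$, with $X_0$ an independent standard Gaussian variable. Then $\kappa\le4q$ for every such $\gamma$, provided that $\Lambda$ exceeds a constant that may depend on $\gamma$ but not on $d,h,\sigma$.*

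*Proof.* Appendix D bounds $F$ and its derivatives on $\{|w|_{\bar c}<3\rho\}$. By (5.3), $A$ meets $G$, so $\gamma$ is bounded too. Thus Assumption A holds, and (i) is Proposition 5.4(i).

For (ii), add $w_0^2$ to the quadratic form and renormalize. We have $\partial F_i/\partial w_0=F_i\ge\gamma/2$ wherever $|F_i-\gamma|<\gamma/2$, so Proposition 5.4(ii) applies. ∎

Any call can be answered by one finite element solve. In cases (i) and (ii), the number of solves and other operations is therefore polynomial in $d$ and $q$, linear in $m$, and $O(\sigma^{-\delta})$ in the noise level. A hierarchy that reaches accuracy $\alpha$ replaces all but the exact calls by reduced solves.

## 7. Conclusion

For smooth models with small Gaussian noise and a well-conditioned threshold, a rare event can be found, sampled exactly and measured in polynomial time. The number of evaluations is linear in the number of inputs, and grows more slowly than every power of $1/\sigma$. With only a curvature bound, each supercritical direction costs a factor $\sqrt{\log(1/p_A)}$ in the worst case, up to logarithms.

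The results have limits. The constants grow very fast with $n$, and we make no claim of practical speed. They depend on $I$, so Theorem 5.1 gives no uniform bound for a growing threshold at fixed noise. Finally, we bound the accuracy asked of the reduced models, but not the dimension they need to reach it.

## Appendix A. Sampling Semi-Algebraic Sets

A set has *complexity at most $D$* if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. We use two classical facts.

- **Quantifier elimination** [2]. A first-order formula of bounded size and degree defines a set of bounded complexity. A description of this set is computable from the coefficients in a bounded number of operations.
- **Decomposition** [4, 6]. Given $N$ polynomials of degree at most $D$ in $n$ variables, one can partition $\mathbb R^n$ into cells of complexity at most $C(n,D)$, on each of which all the polynomials have constant sign. The number of cells and the number of operations are at most $C(n,D)N^{e(n)}$, where $e(n)$ depends only on $n$.

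**Lemma A.1.** *Let $S\subset[-R,R]^n$ have complexity at most $D$, with $R\ge1$, and let $\beta\in(0,1]$. There is a function $\omega_S\ge0$ on $[-R,R]^n$ such that $\omega_S\ge\mathbf 1_S$ almost everywhere and $\int\omega_S\le2^n\operatorname{vol}S+\beta$. It can be constructed, integrated, evaluated and sampled in $C(n,D)\log^{n}(4R/\beta)$ operations.*

*Proof.* For $n=1$, take $\omega_S=\mathbf 1_S$.

For $n>1$, write $z=(z',t)$. Let $\ell(z')$ be the length of the fibre of $S$ above $z'$, and put $\ell_0=2R$ and $j_*=\lceil\log_2(2\ell_0^n/\beta)\rceil$. Each fibre is a union of boundedly many intervals. By quantifier elimination, the sets
$$S_j=\{z':2^{-j-1}\ell_0<\ell(z')\le2^{-j}\ell_0\},\qquad0\le j<j_*,$$
have bounded complexity.

Let $\omega_j$ be given by induction for $S_j$, with tolerance $\beta/(4\ell_0)$, and put $\omega_{j_*}=1$. Let $\pi(\cdot|z')$ be the uniform density on the fibre, or on $[-R,R]$ if the fibre is null. Define
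$$\omega_S(z)=\pi(t|z')\sum_{j=0}^{j_*}2^{-j}\ell_0\,\omega_j(z').$$
The sum is at least $\ell(z')$ almost everywhere, so $\omega_S\ge\mathbf 1_S$ almost everywhere. Moreover,
$$\int\omega_S\le\sum_{j<j_*}2^{-j}\ell_0\Big(2^{n-1}\operatorname{vol}S_j+\frac\beta{4\ell_0}\Big)+2^{-j_*}\ell_0^n\le2^n\operatorname{vol}S+\beta.$$
To sample, choose $j$, then $z'$, then $t$. Each level of the recursion has $O(\log(4R/\beta))$ branches. ∎

## Appendix B. Proof of Theorem 5.3

We hide a bump on a spherical cap of equally likely failure points. Write $y=(x_1,\dots,x_n)$, take $\gamma=0$, and set
$$R^2=L,\qquad r_0^2=\frac{\eta L}8,\qquad r^2=\frac{512\,n\log L}\eta,\qquad b=\frac{\eta r^2}{32R},\qquad\beta=1+\frac\eta4.$$
The hypothesis on $L$ says that $r\le r_0/4$.

Choose a maximal set of points $y_1,\dots,y_N$ in $\{|y|\le r_0-r\}$ with mutual distances greater than $2r$. Comparing volumes gives
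$$N\ge\Big(\frac{r_0}{4r}\Big)^n=\Big(\frac{\eta^2L}{2^{16}n\log L}\Big)^{n/2}.$$
Let $h_0(y)=\sqrt{R^2-|y|^2}$ for $|y|\le r_0$. For $|y|>r_0$, continue it by its tangent cone $(R^2-r_0|y|)/\sqrt{R^2-r_0^2}$. For $1\le j\le N$, put
$$h_j(y)=h_0(y)-b\,\big(1-|y-y_j|^2/r^2\big)_+^2.$$
The scores are $\phi_j(x)=\beta R\,(x_{n+1}-h_j(y))/\lambda$ for $0\le j\le N$. Let $p_j$ be the corresponding probabilities.

*The scores belong to the class.* The gradient of $h_0$ is Lipschitz with constant $(1-\eta/8)^{-3/2}/R\le(1+\eta/4)/R$. The bump adds at most $8b/r^2=\eta/(4R)$. Since $\beta(1+\eta/2)\le1+\eta$, inequality (4.1) holds.

Let $\bar\Phi$ be the Gaussian tail function. As $h_j\le R$, we have $p_j\ge\bar\Phi(R)\ge e^{-L}$ and $-\lambda\phi_j(0)\le\beta L\le L^2$. The Gaussian hazard rate is at most $R+1/R$ on $(-\infty,R]$. Conditioning on $y$ gives
$$\mu(\phi_j\ge-u)\le p_j\exp\big(\lambda u(1+1/L)/\beta\big).$$
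By (2.2), $\kappa\le\beta/(\eta/4-1/L)\le9/\eta$.

*The probabilities are separated.* The event $\{\phi_0\ge0\}$ lies in $\{|y|^2+x_{n+1}^2\ge L\}$. Chernoff's bound gives
$$p_0\le\big(eL/(n+1)\big)^{(n+1)/2}e^{-L/2}\le L^{2n}e^{-L/2}.$$
Let $j\ge1$. On the ball $|y-y_j|\le r/2$ we have $0\le h_j\le h_0-b/2$, with $h_0\ge0.9R$ and $b\le R$. Hence
$$|y|^2+h_j^2\le L-Rb/2=L-8n\log L.$$
This ball has volume at least $(r/\sqrt n)^n\ge(2\pi)^{n/2}$. Using $\bar\Phi(t)\ge e^{-t^2/2}/(\sqrt{2\pi}(t+1))$ for $t\ge0$, we obtain
$$p_j\ge L^{4n-1}e^{-L/2}>4p_0.$$

*Conclusion.* No answer is within a factor $2$ of both $p_0$ and $p_j$. Run the algorithm on $\phi_0$ and $\phi_j$ with the same random seed. The two runs agree until a call falls in the ball $|y-y_j|\le r$. On $\phi_0$, this ball must therefore be visited with probability at least $\frac12$. The balls are disjoint, so the expected number of calls is at least $N/2$. ∎

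## Appendix C. Proof of Proposition 5.4

(i) Let $H(t)=-\log\mu(\phi\ge t)$, restricted to the half-line where $H\le L$. The measure $dH$ has mass at most $L$. The one-sided maximal inequality, which follows from Riesz's rising sun lemma, shows that
$$\{\gamma:\ H(\gamma)-H(\gamma-u)>\lambda u/2\text{ for some }u>0\}$$
has measure at most $2L/\lambda$. Outside this set, $\mu(\phi\ge\gamma-u)\le e^{\lambda u/2}p_A$ for all $u>0$. Then (2.2) gives $\kappa\le2$.

(ii) Let $\chi$ be the cut-off of Section 5.3.3. Let $\theta$ be smooth, with values in $[0,1]$, equal to $1$ on $[\gamma-g/2,\gamma]$ and supported in $(\gamma-g,\gamma+g)$. Consider the smooth compactly supported vector field
$$Y(x)=\chi(\sigma x)\,\theta(f_i(x))\,\frac{\nabla f_i(x)}{|\nabla f_i(x)|^2}.$$
On its support, the Laplacian of $F_i$ is bounded by $M_2\sum\bar c_k\le M_2$. We also have $|w\cdot\nabla F_i(w)|\le2\rho M_1$ and $|\nabla F_i|\ge g$. It follows that
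$$|x\cdot Y-\operatorname{div}Y|\le C_1/\sigma^2,\qquad C_1=C_1(I,g,M_1,M_2).$$

For $t\in[\gamma-g/2,\gamma]$, put $\Theta=\min\{(f_i-t)_+,\gamma-t\}$. Gaussian integration by parts gives $\mathbb E[Y\cdot\nabla\Theta]=\mathbb E[\Theta\,(X\cdot Y-\operatorname{div}Y)]$. The level sets involved are null in $G$, since the gradient does not vanish on them. Hence
$$\mu(G\cap\{t\le f_i<\gamma\})\le\frac{C_1}{\sigma^2}\int_t^\gamma\mu(f_i\ge t')\,dt'.$$
By (5.3) and Grönwall's lemma,
$$\mu(f_i\ge\gamma-u)\le2p_Ae^{C_1u/\sigma^2}\qquad(0\le u\le g/2).$$
For $u>g/2$, we use $1\le p_Ae^{2Iu/(g\sigma^2)}$.

If $\Lambda\ge2\max(C_1,2I/g)$, summing over $i$ gives $\mu(\phi\ge\gamma-u)\le2qp_Ae^{\lambda u/2}$ for all $u>0$. Hence $\kappa\le4q$. ∎

## Appendix D. Regularity of the Pollution Model

Choose $r>2$ such that $H^t(\Omega)$ embeds compactly in $L^r(\Omega)$. Put $p=2r/(r+2)\in(1,2)$ and $\beta=2-2/p$. Let $T$ be the Neumann solution operator of $-\kappa_1\Delta+a_0$, let $T_h$ be its Galerkin approximation, and let $I_h$ be nodal interpolation.

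*The operator without wind.* By reflection to a torus, $T$ maps $L^p$ boundedly into $W^{2,p}\subset H^{1+\beta}\subset C(\bar\Omega)$. Céa's lemma and the standard interpolation estimate give
$$\|T-T_h\|_{L^p\to H^1}+\|T-I_hT\|_{L^p\to H^1}\le Ch^\beta.$$
Finite element functions satisfy the inverse inequality
$$\|v\|_\infty\le Ch^{-\beta}\|v\|_{L^{2/\beta}}\le Ch^{-\beta}\|v\|_{H^1}.$$
Applying it to $(T_h-I_hT)g$ shows that $\|T_h\|_{L^p\to L^\infty}\le C$. See [14] for these finite element facts.

*Invertibility.* The map $D_bu=b\cdot\nabla u$ sends $H^1$ to $L^p$, with norm at most $\|b\|_{L^r}$. So $TD_b$ is compact on $H^1$. We show that $\mathrm{Id}+TD_b$ is injective, by the weak maximum principle argument of [9, Theorem 8.1].

An element $u$ of its kernel is a continuous weak solution with $s=0$. Suppose that $M=\max u>0$. Testing with $v=(u-k)_+$, where $0<k<M$, gives
$$\min(\kappa_1,a_0)\|v\|_{H^1}^2\le-\int(b\cdot\nabla v)\,v\le C\|b\|_{L^r(\{k<u<M\})}\|v\|_{H^1}^2.$$
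The norm of $b$ on the right tends to $0$ as $k\uparrow M$. This forces $v=0$ for some $k<M$, a contradiction. The same argument applies to $-u$, so $u=0$.

By the Fredholm alternative, $\mathrm{Id}+TD_b$ is invertible for every $b\in L^r$. Its inverse depends continuously on $b$.

*Uniform bounds.* For $|w|_{\bar c}<3\rho$, the wind stays in a ball of $H^t$ that does not depend on $d$. This ball is relatively compact in $L^r$, so the inverses are uniformly bounded on it. For $h\le h_0$, the same holds for the inverses of $\mathrm{Id}+T_hD_b$.

Therefore $u_h=(\mathrm{Id}+T_hD_b)^{-1}T_hs$ is a smooth function of $(b,s)\in L^r\times L^p$, and its derivatives of each order are bounded in $H^1$ uniformly in $h$. The identity $u_h=T_h(s-D_bu_h)$ transfers these bounds to $L^\infty$. Finally, the map $w\mapsto(b,s)$ has bounded derivatives of each order with respect to $|\cdot|_{\bar c}$. The chain rule gives constants $M_j$ that are independent of $d$, $h$ and $\sigma$. ∎

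## References

[1] M. Arief, Y. Bai, W. Ding, S. He, Z. Huang, H. Lam, D. Zhao, *Certifiable deep importance sampling for rare-event simulation of black-box systems*, arXiv:2111.02204.

[2] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[3] F. Cérou, P. Héas, M. Rousset, *Adaptive reduced multilevel splitting*, arXiv:2312.15256.

[4] B. Chazelle, H. Edelsbrunner, L. Guibas, M. Sharir, *A singly exponential stratification scheme for real semi-algebraic varieties and its applications*, Theoret. Comput. Sci. 84 (1991).

[5] P. Chen, A. Quarteroni, *Accurate and efficient evaluation of failure probability for partial differential equations with random input data*, Comput. Methods Appl. Mech. Engrg. 267 (2013).

[6] G. E. Collins, *Quantifier elimination for real closed fields by cylindrical algebraic decomposition*, Lecture Notes in Comput. Sci. 33, Springer, 1975.

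[7] O. Devolder, F. Glineur, Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program. 146 (2014).

[8] D. Elfverson, F. Hellman, A. Målqvist, *A multilevel Monte Carlo method for computing failure probabilities*, SIAM/ASA J. Uncertain. Quantif. 4 (2016).

[9] D. Gilbarg, N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.

[10] Y. He, C. Zhang, *On the query complexity of sampling from non-log-concave distributions*, arXiv:2502.06200.

[11] P. Héas, *Selecting reduced models in the cross-entropy method*, arXiv:1806.01916.

[12] D. Holzmüller, F. Bach, *Convergence rates for non-log-concave sampling and log-partition estimation*, arXiv:2303.03237.

[13] M. Huber, *A Bernoulli mean estimate with known relative error distribution*, Random Structures Algorithms 50 (2017).

[14] S. Brenner, L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.

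[15] R. Karp, M. Luby, N. Madras, *Monte-Carlo approximation algorithms for enumeration problems*, J. Algorithms 10 (1989).

[16] F. Koehler, H. Lee, A. Risteski, *Sampling approximately low-rank Ising models: MCMC meets variational methods*, arXiv:2202.08907.

[17] M. Li, H. Reimann, T. Schorlepp, G. Stadler, *Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events*, arXiv:2610.27434.

[18] B. Peherstorfer, B. Kramer, K. Willcox, *Multifidelity preconditioning of the cross-entropy method for rare event simulation and failure probability estimation*, SIAM/ASA J. Uncertain. Quantif. 6 (2018).

[19] J. Sadowsky, J. Bucklew, *On large deviations theory and asymptotically efficient Monte Carlo estimation*, IEEE Trans. Inform. Theory 36 (1990).

[20] S. Tong, G. Stadler, *Large deviation theory-based adaptive importance sampling for rare events in high dimensions*, arXiv:2209.06278.

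[21] Q. Wang, A. Katsevich, S. Tong, *Geometry-informed importance sampling for rare events*, arXiv:2610.27442.

[22] Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
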